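# Information Geometry near Orthogonal Initializations: Exact Growth Rates under Activation-Preserving Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

At a critical orthogonal initialization, the Jacobian norm of a wide network and the largest eigenvalue of its Fisher information matrix (FIM) grow at most polynomially with depth. Sokół and Park related the two quantities and asked whether keeping the weights orthogonal controls them away from the initialization. We show how far this can hold. We take the infinite-width limit with a fixed number of inputs, for a class of activations that includes tanh, hard-tanh and ReLU. For these three activations, rotating one plane in each layer by any fixed angle, together with an equally small change of the readout, makes both quantities exponential in depth. No activation on the training set changes. Among such activation-preserving perturbations we find the exact worst-case growth rate on the Stiefel manifold, on the oblique manifold and without constraints. Let θ be the perturbation size and v the variance of a layer's squared singular values. The oblique constraint never lowers the rate. The Stiefel constraint does not lower it to leading order when θ ≪ v. For tanh with v ≪ θ ≪ 1, it lowers the rate from 2θ to 2√(vθ).

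## 1 Introduction

Very deep networks are hard to train unless signals and gradients keep their size from layer to layer. Mean field theory identifies the critical initializations at which this holds on average. With orthogonal weights one can also keep the largest singular value of the input-output Jacobian bounded [1, 2].

Sokół and Park [3] connected this property to optimization. They bounded the largest eigenvalue of the FIM by a sum over layers that is essentially quadratic in the Jacobian norm. They then tested experimentally whether constraining the weights to the Stiefel or oblique manifold controls the two quantities during training. Their theory concerns the initial point. So does that of Hayase and Karakida [4], who showed that the single-sample FIM of nearly isometric hard-tanh networks concentrates at a value linear in depth.

A smoothness guarantee is useful only if it holds on a neighbourhood. For Gaussian ReLU networks of depth L, Allen-Zhu, Li and Song [5] showed that products of layer Jacobians keep norm O(√L) under perturbations of size O(L^{-3/2}). The closest result in operator theory is due to Haagerup, Kemp and Speicher [6]. For an R-diagonal operator T with ‖T‖₂ = 1 and v = ‖T‖₄⁴ − 1 > 0, they proved
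$$\|(\lambda-T)^{-1}\|\sim\sqrt{27v/32}\,(\lambda-1)^{-3/2}\qquad(\lambda\downarrow1).$$
This predicts both the exponent and the constant in the unconstrained case of our Corollary 1(a). Neither work treats an orthogonality constraint.

In this paper we consider perturbations that leave every activation on the training set unchanged, and call them *silent*. We compute their worst-case growth rate Γ in each of the three geometries used in [3], as a one-dimensional minimization involving the S-transform of a single layer. In the wide limit, at every depth, the worst squared Jacobian norm is at least Γ^L. The same formula gives an upper bound with the same exponential rate. For tanh networks we also find, up to constants, the radius at which silent perturbations destroy the initial Jacobian bound.

The lower bounds limit every extension of [3] to a neighbourhood, since silent perturbations are particular perturbations. The matching upper bounds are proved only for silent perturbations.

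## 2 Background

### 2.1 Description of the Network

The input and all L hidden layers have width N, and
$$x^l=\phi(h^l),\qquad h^l=W^lx^{l-1}+b^l,\qquad J=D^LW^L\cdots D^1W^1,$$
where $D^l=\operatorname{diag}\phi'(h^l)$. The output is $h^g=W^gx^L+b^g$, where $W^g$ has any positive number of orthonormal rows. There are n inputs $x^0_1,\dots,x^0_n$. For the squared loss, the FIM of the hidden weights and biases Θ is
$$\bar G=\frac1n\sum_{i=1}^n\Big(\frac{\partial h^g(x^0_i)}{\partial\Theta}\Big)^{\!\top}\frac{\partial h^g(x^0_i)}{\partial\Theta}.$$

We write |·| for the Euclidean norm, ‖·‖ for the operator norm and tr for the normalized trace. "With high probability" (w.h.p.) refers to N → ∞ with all other parameters fixed. We say that X ≥ c *in the wide limit* if X ≥ c − ε w.h.p. for every ε > 0, and similarly for upper bounds.

### 2.2 Critical Initializations

Let $W^l=\sigma U_l$ with $U_l$ Haar orthogonal, and let $b^l\sim\mathcal N(0,\sigma_b^2I)$, all independent. For q > 0 and a standard Gaussian Z, put
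$$\hat q=\mathbb E\,\phi(\sqrt qZ)^2,\qquad a=\sigma^2\phi'(\sqrt qZ)^2,\qquad v=\operatorname{Var}a,\qquad a_+=\operatorname{ess\,sup}a.$$

**Assumption 1.** The activation φ is Lipschitz, and is continuously differentiable outside a finite set. Moreover:

- (i) $q=\sigma^2\hat q+\sigma_b^2$, $\mathbb Ea=1$, and $|x_i^0|^2=N\hat q$ for every i.
- (ii) $\mathbb E[1/(a_+-a)]=\infty$.
- (iii) $\mathbb E[(Z^2-1)\mathbf 1\{a>t\}]\le0$ for every t.

Condition (i) is criticality. Condition (ii) holds if |φ′| attains its maximum at a point near which it is Lipschitz. Condition (iii) holds if |φ′| is even and nonincreasing on [0, ∞), and it holds with equality for ReLU. Thus tanh, erf, hard-tanh, ReLU and leaky ReLU are covered. We use (iii) only for upper bounds. We do not assume that weights and activations are independent.

### 2.3 Manifold Constraints

**Definition.** Let 0 < θ ≤ 1. A *silent perturbation of size θ* is a choice of weights with
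$$\|\tilde W^l-W^l\|\le\sigma\theta\quad(1\le l\le L),\qquad\|\tilde W^g-W^g\|\le\theta,$$
that leaves all pre-activations and outputs on all n inputs unchanged.

It is *Stiefel* (St) if every $\tilde W^l/\sigma$ is orthogonal. It is *oblique* (Ob) if every row of every $\tilde W^l$ has norm σ, as in weight normalization. The *Euclidean* class (E) has no constraint. As in [3], the readout is unconstrained in all three cases.

For $\mathcal M\in\{\mathrm{St},\mathrm{Ob},\mathrm E\}$ we take suprema over the class $\mathcal M$:
$$s^2_{\mathcal M}(\theta)=\sup\|\tilde J(x^0_1)\|^2,\qquad\lambda_{\mathcal M}(\theta)=\sup\lambda_{\max}(\tilde{\bar G})/N.$$
The classes are nested: St ⊂ Ob ⊂ E.

## 3 Theoretical results: Worst-case growth of the Jacobian and Fisher spectra

For $0<y<1/a_+$ define
$$r=\frac1{1-ya},\qquad m=\mathbb Er,\qquad f=\frac{\mathbb E[ar]}m,\qquad\eta=yf=1-\frac1m.\tag{1}$$
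By (ii), y ↦ η is an increasing bijection onto (0, 1), and we use η as the parameter. The function f is nondecreasing, with limits 1 and $a_+$ at the two ends. It is the reciprocal of the S-transform of a at $M=\eta/(1-\eta)$. For ReLU, f = 1 + η.

Put $\kappa=(1-\eta)/(2\sqrt\eta)$, write $\theta=2\sin(\omega/2)$ with $0<\omega\le\pi/3$, and set
$$\Lambda_{\rm St}=\kappa\sin\omega+\sqrt{1+\kappa^2\sin^2\omega},\qquad
\Lambda_{\rm Ob}=\Lambda_{\rm E}=\theta\sqrt{1+\kappa^2}+\sqrt{1+\kappa^2\theta^2}.$$
The growth rates are
$$\Gamma_{\mathcal M}(\theta,\eta)=f\Lambda_{\mathcal M}^2,\qquad\Gamma_{\mathcal M}(\theta)=\inf_{0<\eta<1}\Gamma_{\mathcal M}(\theta,\eta).\tag{2}$$

We begin with the construction. Let $\gamma=\operatorname{Var}(ar)/(fm)^2$ and $k=\sqrt{1+2\gamma\eta}$. Define an angle $\alpha(\eta)\in[0,\pi/2)$ and a gain $R(\eta)\ge1$ by
$$\tan\alpha=\frac{\sqrt\eta\,(k-1/k)}{1+\eta},\qquad R=f\,\frac{k^2+\eta}{1+k^2\eta}.\tag{3}$$

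**Lemma 1.** Suppose ρ > 0 and $|\rho e^{i\alpha(\eta)}-1|\le\theta$. Under Assumption 1, the following hold in the wide limit.

(a) $s^2_{\rm Ob}(\theta)\ge(\rho^2R)^L$. If ρ = 1, the same bound holds for $s^2_{\rm St}(\theta)$.

(b) If ρ = 1, v > 0 and $L\ge1+1/(\gamma\eta)$, then
$$s^2_{\rm St}(\theta)\ge\frac{R^{\,L-1/(\gamma\eta)}}{e^2k^2(1+2\gamma)\,\eta}.$$

The Stiefel perturbations rotate at most one plane in each layer.

*Proof.* See Appendix A.2. ∎

**Lemma 2.** Under Assumption 1, for every η ∈ (0, 1), we have $s^2_{\mathcal M}(\theta)\le\Gamma_{\mathcal M}(\theta,\eta)^L/\eta$ in the wide limit. The same bound holds at every input for every partial product $D^L\tilde W^L\cdots D^l\tilde W^l$.

*Proof.* See Appendices A.3 and A.4. ∎

Optimizing over η and ρ makes the rates in the two lemmas meet.

**Theorem 1 (Exact growth rates).** Under Assumption 1, for every L ≥ 1, θ ∈ (0, 1], η ∈ (0, 1) and $\mathcal M\in\{\mathrm{St},\mathrm{Ob},\mathrm E\}$, in the wide limit,
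$$\Gamma_{\mathcal M}(\theta)^L\ \le\ s^2_{\mathcal M}(\theta)\ \le\ \frac{\Gamma_{\mathcal M}(\theta,\eta)^L}{\eta},$$
$$\frac{\hat q\,\theta^2}{4n\sigma^2}\,\Gamma_{\mathcal M}(\theta)^L\ \le\ \lambda_{\mathcal M}(\theta)\ \le\ \frac{4\hat qL}{\sigma^2}\,\frac{\Gamma_{\mathcal M}(\theta,\eta)^L}{\eta}.$$
Hence $L^{-1}\log s^2_{\mathcal M}$ and $L^{-1}\log\lambda_{\mathcal M}$ both tend to $\log\Gamma_{\mathcal M}(\theta)$ as N → ∞ and then L → ∞. If v > 0, then $\Gamma_{\rm St}(\theta)>1$ for every θ.

*Proof.* See Appendix A.5. ∎

When v > 0, no subexponential curvature bound can therefore hold on a Stiefel neighbourhood of fixed size. This remains true if the loss and all forward statistics on the training set are known to equal their initial values.

## 4 Consequences for manifold optimization

### 4.1 Small perturbations

The oblique and Euclidean rates coincide for every θ. The effect of the Stiefel constraint depends on θ/v. For tanh, every q has a critical pair $(\sigma,\sigma_b)$, and $v\sim8q^2$ as q → 0.

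**Corollary 1.**

(a) If $a_+$ stays bounded and θ/v → 0, then in all three geometries
$$\log\Gamma_{\mathcal M}(\theta)\sim3\,(v\theta^2/4)^{1/3}.$$

(b) For tanh, if q → 0, θ → 0 and θ/v → ∞, then
$$\log\Gamma_{\rm St}(\theta)\sim2\sqrt{v\theta},\qquad\log\Gamma_{\rm Ob}(\theta)=\log\Gamma_{\rm E}(\theta)\sim2\theta.$$

### 4.2 The radius of the initial bound

Let τ = vL. At initialization, τ is the variance of the limiting spectrum of $JJ^\top$ [1], so $\|J\|^2\ge1+\tau$ in the wide limit. The next result determines how far the order 1 + τ persists.

**Corollary 2.** Let φ = tanh, and let q, θ ∈ (0, 1] depend on L. Take the wide limit and then let L → ∞. Then $s^2_{\mathcal M}(\theta)=O(1+\tau)$ if and only if $\theta=O(\theta_*)$, where $\theta_*$ is as follows.

| | τ ≤ 1 | τ ≥ 1 |
|---|---|---|
| Stiefel | $1/(L\tau)$ | $1/(L\sqrt\tau)$ |
| Oblique, Euclidean | $1/L$ | $1/(L\sqrt\tau)$ |

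The column τ ≥ 1 also applies to any fixed activation and initialization that satisfy Assumption 1 with v > 0.

Both corollaries are proved in Appendix A.6.

Our rotations move the hidden weights by at most $\sigma\theta\sqrt{2L}$ in total Frobenius norm. Consider tanh with $L^{-3/4}\ll q\ll L^{-1/2}$. The initial Jacobian has bounded norm and its spectrum concentrates at 1. Yet Corollary 2 gives orthogonal weights at vanishing Frobenius distance, with identical training activations, whose Jacobian norm diverges.

## 5 Discussion

The curvature bound of [3] rests on the fact that expanding directions of successive layers are unaligned. An orthogonality constraint prevents a layer from stretching, but still allows these directions to align. Theorem 1 gives the exact growth that a given amount of rotation can produce.

Against silent perturbations, the Stiefel constraint enlarges the safe radius by more than a constant factor only when τ → 0, and the factor is then 1/τ. The two initializations in [3] have L = 200 and $8q^2L\approx0.4$ and $0.001$. These values are only indicative, because our results take the width to infinity first.

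Two questions remain open. Perturbations that are not silent can move the pre-activation variance off its critical value, and may produce faster growth. Our lower bounds still apply to that larger class, but our upper bounds do not. Also, the results describe worst points in a neighbourhood. We do not claim that a training algorithm visits them.

## Appendix

### A.1 The forward pass and freeness

Fix one input. Put $d_l=\sigma D^l$, so that $J=d_LU_L\cdots d_1U_1$. Let $g_l=U_lx^{l-1}/|x^{l-1}|$, so that $h^l=\sigma|x^{l-1}|g_l+b^l$.

The vector $g_l$ is uniform on the sphere and independent of the earlier layers. By the law of large numbers and induction, $|x^l|^2/N\to\hat q$, and the spectral law of $d_l^2$ tends to the law of a. Also $\|d_l^2\|\le a_+$ w.h.p.

We remove the dependence between $U_l$ and $d_l$ by the finite-rank argument of [7]. Multiply $U_l$ by the reflection taking $g_l$ to an independent uniform unit vector. Given the earlier layers, $g_l$ and $b^l$, the result is Haar. These modified matrices are therefore independent of each other and of all pairs $(g_l,b^l)$, and those pairs determine the $d_l$. Each modification has rank one, so it does not affect limits of normalized traces.

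Independent Haar orthogonal matrices converge to free Haar unitaries, free from any independent bounded convergent family [8]. Hence the $U_l$ are asymptotically free Haar unitaries, free from the $d_l$.

Call a word
$$F_0\,U_{l_1}^{\pm1}F_1\cdots U_{l_j}^{\pm1}F_j\qquad(j\ge1)$$
*reduced* if each $F_i$ is a continuous function of some $d_l$, and has limiting trace zero whenever it stands between mutually inverse letters. **The trace of a reduced word tends to zero.** Indeed, split every F into its mean and its centred part. Each resulting term is an alternating product of centred elements of the two free algebras.

### A.2 Proof of Lemma 1

**Messages.** Since r = 1 + yar and 1 + ηm = m,
$$\operatorname{Var}r=m^2\gamma\eta^2,\qquad\mathbb E[ar^2]=fm^2(1+\gamma\eta).\tag{4}$$
Read layer indices modulo L. Choose numbers $t_1,\dots,t_L>0$ and put
$$k_l^2=1+\gamma(\eta+t_l),\qquad\beta_l=t_l+\eta(k_l^2-1),\qquad r_l=(I-yd_l^2)^{-1}.$$
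Let the seeds $\xi^0_l,\zeta^0_l\sim\mathcal N(0,I/N)$ be independent of each other and of the network. Define
$$u_l^j=r_l\big(\xi_l^j+\sqrt{t_l/f}\;d_l\zeta_l^j\big),$$
$$\xi_{l+1}^{j+1}=\frac{U_{l+1}\big(d_lu_l^j-m\sqrt{ft_l}\,\zeta_l^j\big)}{m\sqrt f\,k_l},\qquad
\zeta_{l-1}^{j+1}=\frac{U_l^\top\big(u_l^j-m\xi_l^j\big)}{m\sqrt{\beta_l}}.\tag{5}$$
The subtractions are the trace-free corrections used in orthogonal approximate message passing [9]. The two brackets in (5) equal
$$d_lr_l\,\xi_l^j+\sqrt{t_l/f}\,(d_l^2r_l-fm)\,\zeta_l^j,\qquad(r_l-m)\,\xi_l^j+\sqrt{t_l/f}\;d_lr_l\,\zeta_l^j.\tag{6}$$
A message that reverses direction is thus multiplied by a centred function. So each message with j ≥ 1 is a sum of reduced words applied to seeds. Across all messages at a given layer, no pair of seed and letter sequence occurs twice.

For any two of the messages $\chi,\chi'\in\{\xi_l^j,\zeta_l^j:j\ge0\}$ and any continuous F,
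$$\langle\chi,F(d_l)\chi'\rangle=\mathbf 1\{\chi=\chi'\}\operatorname{tr}F(d_l)\,|\chi|^2+o(1).\tag{7}$$
To prove this, note that terms with different seeds vanish in the limit. Terms with a common seed concentrate at $\operatorname{tr}(w^\top Fw')$, where w and w′ are the two words.

If the letters adjacent to F differ, or exactly one word is empty, the combined word is reduced. If they agree, the centred part of F gives a reduced word, so we may replace F by its trace and cancel the two letters. Repeating this step leaves only pairs with identical letter sequences, and proves (7).

By (4), (6), (7) and induction on j, the two brackets have limiting squared norms $fm^2k_l^2$ and $m^2\beta_l$. Hence every message has limiting norm 1.

**Averaging.** Let a bar denote $T^{-1/2}\sum_{j=1}^T$. Write ≈ for equality up to $O(T^{-1/2})+o(1)$, where N → ∞ first. Summing (5) gives
$$\begin{aligned}U_{l+1}d_l\bar u_l&\approx m\sqrt f\,\big(k_l\,\bar\xi_{l+1}+\sqrt{t_l}\;U_{l+1}\bar\zeta_l\big),\\
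\bar u_{l+1}&\approx m\,\big(\bar\xi_{l+1}+\sqrt{\beta_{l+1}}\;U_{l+1}\bar\zeta_l\big).\end{aligned}$$
By (7), $\bar\xi_{l+1}$ and $\bar\zeta_l$ have limiting norm 1, and $\langle\bar\xi_{l+1},\bar u_{l+1}-m\bar\xi_{l+1}\rangle\to0$. So $\bar\xi_{l+1}$ and $U_{l+1}\bar\zeta_l$ are orthonormal up to ≈.

It follows that the angle between $U_{l+1}d_l\bar u_l$ and $\bar u_{l+1}$ is ≈ the angle $\alpha_{l+1}$ between the plane vectors $(k_l,\sqrt{t_l})$ and $(1,\sqrt{\beta_{l+1}})$. Moreover,
$$\frac{|d_l\bar u_l|^2}{|\bar u_l|^2}\approx R_l:=f\,\frac{k_l^2+t_l}{1+\beta_l}.\tag{8}$$

**The perturbation.** Let $\mathcal X$ be the span of $x_1^{l-1},\dots,x_n^{l-1}$. The vectors $d_{l-1}\bar u_{l-1}$ and $U_l^\top\bar u_l$ are bounded linear images of the seeds, so their projections on $\mathcal X$ tend to zero. Project them onto $\mathcal X^\perp$ and adjust them within their span. This gives unit vectors $p,p'\perp\mathcal X$, at angle exactly $\alpha_l$, that are ≈ their directions.

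Set $\tilde W^l=W^lQ_l$, where $Q_l$ is chosen as follows.

- In the Stiefel case, $Q_l$ is the plane rotation taking p to p′, and ρ = 1.
- Otherwise, $Q_l=I+(\rho p'-p)p^\top$.

In both cases $Q_l$ fixes $\mathcal X$ pointwise, so the perturbation is silent. Also $\|Q_l-I\|=|\rho e^{i\alpha_l}-1|$. Each perturbed layer sends the direction of $d_{l-1}\bar u_{l-1}$ to that of $d_l\bar u_l$, with squared gain $\rho^2R_l$, up to ≈. Since L is fixed, the accumulated error vanishes as T → ∞.

To meet the oblique constraint, write $\tilde W^l=\sigma(U_l+\delta p^\top)$ with $\delta=U_l(\rho p'-p)$. Coordinates of bounded linear images of the seeds are Gaussian with variance O(1/N), so $\|\delta\|_\infty\to0$. Every row therefore has norm σ(1 + o(1)), uniformly.

Since $U_l$ is independent of $\mathcal X$, the $\mathcal X$-components of the rows are uniformly o(1). Rescale the $\mathcal X^\perp$-component of each row to restore its norm. This keeps the perturbation silent and changes the matrix by o(1) in operator norm. Shrinking δ beforehand by an arbitrarily small fixed proportion keeps the size at most θ.

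**Part (a).** Take $t_l=\eta$ for all l. Then $k_l=k$ and $\beta_l=k^2\eta$, so $\alpha_l=\alpha$ and $R_l=R$.

**Part (b).** Use $t_l=\eta$ in the later layers, preceded by a transient that we define backwards. While $\beta_{l+1}\le1/(2\gamma)$, set
$$\frac1{t_l}=\frac{1/\beta_{l+1}-\gamma}{1+\gamma\eta}.$$
This is equivalent to $t_l/k_l^2=\beta_{l+1}$, so $\alpha_{l+1}=0$. Since $0<1/t_l\le1/t_{l+1}-\gamma$, the recursion stops after $\ell\le1/(\gamma\eta)$ steps. Number these layers $1,\dots,\ell$. Then $\beta_1>1/(2\gamma)$ and $\beta_{\ell+1}=k^2\eta$. Leave $W^1$ unchanged and start from the vector $U_1^\top\bar u_1$.

For l ≤ ℓ we have $t_l\ge\eta$, hence $\beta_l/t_l\le k^2$. By (8),
$$R_l=f\,\frac{t_l}{\beta_l}\,\frac{1+1/\beta_{l+1}}{1+1/\beta_l}.$$
The product telescopes, and $k^{2\ell}\le e^2$. Therefore
$$\prod_{l\le\ell}R_l\ge\frac1{e^2k^2\eta\,(1+2\gamma)}.$$
Each remaining layer contributes R. ∎

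### A.3 Propagating a spectral bound through one layer

Fix η and $M=\eta/(1-\eta)$. For a compactly supported law ν on [0, ∞), let
$$\psi_\nu(t)=\sum_{j\ge1}t^j\int x^j\,d\nu\in[0,\infty].$$
If $\psi_\nu(t)<\infty$, then ν is supported in [0, 1/t]. The next lemma is a standard consequence of subordination [11], and we include a proof.

**Lemma 3.** If $\psi_{\nu_1}(y_1)\le M$ and $\psi_{\nu_2}(y_2)\le M$, then $\psi_{\nu_1\boxtimes\nu_2}(y_1y_2/\eta)\le M$.

*Proof.* We may assume that both means are positive. Write $\psi_{\nu_i}(t)/(1+\psi_{\nu_i}(t))=tF_i(t)$. The series $F_i$ has nonnegative coefficients, because they are weights of first-return paths for the Jacobi matrix of $\nu_i$, whose entries are nonnegative. The hypothesis says $y_iF_i(y_i)\le\eta$.

Let $w_1,w_2$ be the formal power series solving $w_1=tF_2(w_2)$ and $w_2=tF_1(w_1)$. Then $w_1F_1(w_1)=w_2F_2(w_2)=w_1w_2/t$. Multiplicativity of the S-transform [10] therefore gives $\psi_{\nu_1\boxtimes\nu_2}=\psi_{\nu_1}\circ w_1$.

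The $w_i$ are coefficientwise increasing limits of the iteration started at zero. At $t=y_1y_2/\eta$, this iteration preserves the bounds $w_i\le y_i$. Monotone convergence completes the proof. ∎

For $K\succeq0$ and z > ‖K‖, put $M_K(z)=\operatorname{tr}K(z-K)^{-1}$. Then
$$M_K(z')\le(z/z')\,M_K(z)\qquad\text{for }z'\ge z.\tag{9}$$
Call a sequence of random matrices $K\succeq0$ *z-admissible* if, for every z′ > z, w.h.p. ‖K‖ < z′ and $M_K(z')\le M$.

**Lemma 4.** If H depends only on the layers before l and is z-admissible, then $d_lU_lHU_l^\top d_l$ is zf-admissible.

*Proof.* Condition on the earlier layers. By passing to subsequences, we may take H deterministic, with ‖H‖ ≤ z + o(1) and a limiting spectral law $\nu_H$. By (9), $\psi_{\nu_H}(1/z_1)<M$ for every $z_1>z$. Write $A=d_l^2$, $U=U_l$ and $g=g_l$.

*Step 1: removing the dependence.* A finite-rank change could create an outlying eigenvalue, so we use a monotone coupling instead.

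The spectral measure of A at g is $\sum_ig_i^2\delta_{A_{ii}}$. It tends to the law of a weighted by $1+c(Z^2-1)$, where $c=\sigma^2\hat q/q$. Indeed, this weight is the conditional second moment of the Gaussian limit of $\sqrt Ng_i$ given $h_i=\sqrt qZ$. By (iii), the weighted law is stochastically smaller than the law of a.

If a is constant, A is scalar and we may take A′ = A and V = U below. Otherwise fix a small ε > 0 and choose levels $c_1<\dots<c_p=a_+$ with three properties: $c_1,\dots,c_{p-1}$ are not atoms of a, rounding a up to the next level moves it by at most ε, and each level is reached with positive probability. A fine grid with its unused levels deleted has these properties.

Let $A_0$ be A rounded up. Obtain A′ by raising $\lfloor\varepsilon'N\rfloor$ entries of $A_0$ from $c_1$ to $c_p$, for a small $\varepsilon'\in(0,\varepsilon)$. Let g′ be an independent uniform unit vector.

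W.h.p. the spectral measure of A′ at g′ stochastically dominates that of $A_0$ at g, since every threshold has a limiting margin of at least ε′. Choose a coupling $(\pi_{ij})_{i\le j}$ of the two measures. There are orthonormal vectors $e_{ij}$ in the $c_i$-eigenspace of $A_0$, and orthonormal vectors $e'_{ij}$ in the $c_j$-eigenspace of A′, such that
$$g=\sum_{i\le j}\sqrt{\pi_{ij}}\,e_{ij},\qquad g'=\sum_{i\le j}\sqrt{\pi_{ij}}\,e'_{ij}.$$

Let the orthogonal matrix O send $e_{ij}$ to $e'_{ij}$ and match the ordered eigenbases on the two orthogonal complements. At most p² vectors were removed and $\lfloor\varepsilon'N\rfloor$ entries were raised, so A′ dominates on the complements as well. Thus
$$Og=g',\qquad OAO^\top\preceq A'.$$

Given $g,b^l,g'$, the matrix V = OU is uniform among orthogonal matrices taking $x^{l-1}/|x^{l-1}|$ to g′. Averaging over g′ shows that V is Haar and independent of A′. Finally, $d_lUHU^\top d_l$ has the same eigenvalues as
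$$H^{1/2}U^\top AUH^{1/2}\preceq H^{1/2}V^\top A'VH^{1/2}.$$

*Step 2: passing to the free limit.* Schultz [12] proved that, for independent normalized GOE matrices X and Y, the norm of every polynomial in X and Y converges to its norm in free semicircular variables. Traces converge too, and both statements extend to continuous functions of X and Y. We apply this through a quantile coupling, as in [13].

Conjugate $V^\top A'V$ and H by one further independent Haar matrix. Their ordered eigenbases can then be taken independent and Haar, so they can serve as the eigenbases of X and Y.

Fix $y_1<y$ and $z<z_0<z_1$. Shift the limiting quantile functions of A′ and H slightly left and upward, cap them at $a_+$ and $z_0$, and take close continuous majorants. This gives continuous $\Phi_1,\Phi_2\ge0$ such that, w.h.p., $\Phi_1(X)$ and $\Phi_2(Y)$ dominate the two conjugated matrices.

Their limiting laws $\nu_1,\nu_2$ are supported in $[0,a_+]$ and $[0,z_0]$. They can be made arbitrarily close, weakly, to the law of a and to $\nu_H$. The law of a has ψ(y) = m − 1 = M. We can therefore arrange that $\psi_{\nu_1}(y_1)\le M$ and $\psi_{\nu_2}(1/z_1)\le M$.

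By Lemma 3 and Schultz's theorem, $\Phi_2(Y)^{1/2}\Phi_1(X)\Phi_2(Y)^{1/2}$ is $(\eta z_1/y_1)$-admissible. Its ordered eigenvalues dominate those of $d_lUHU^\top d_l$ w.h.p. Let $y_1\uparrow y$ and $z_1\downarrow z$, and use η/y = f. ∎

### A.4 Proof of Lemma 2

**Euclidean and oblique perturbations.** This part holds for every θ > 0, and uses only that the $d_l$ are unchanged. Write $\tilde W^l=\sigma U_l(I+E_l)$ with $\|E_l\|\le\theta$. We enclose all reachable vectors in an ellipsoid, as in the S-procedure of robust control [14].

Let
$$\mathcal E(K)=\{K^{1/2}u:|u|\le1\},\qquad\mu(x)=1+\frac{x}{1-\theta^2x}.$$
If $\theta^2\|K\|<1$ and ‖E‖ ≤ θ, then
$$(I+E)\,\mathcal E(K)\subset\mathcal E(\mu(K)).\tag{10}$$
To see this, let $w=K^{1/2}u$ and $u'=(I-\theta^2K)^{1/2}u$. Then $|u'|^2+|Ew|^2\le|u|^2$. The vector w + Ew is the image of $(u',Ew)$ under $B=[\,K^{1/2}(I-\theta^2K)^{-1/2},\ I\,]$, and $BB^\top=\mu(K)$.

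The number $\Lambda=\Lambda_{\rm E}$ is the larger root of
$$(\Lambda-\theta\sqrt\eta)(\Lambda-\theta/\sqrt\eta)=1.\tag{11}$$
Set $z=1/(\theta\sqrt\eta\,\Lambda)$. Then $\theta^2z<1$, and (11) gives $1/z+1-\theta^2=\Lambda(\Lambda-\theta/\sqrt\eta)$. Hence
$$\mu(z)=\Lambda^2z,\qquad(1/z+1-\theta^2)(1-\theta^2\eta z)=1.\tag{12}$$

For $\|K\|<z'<\theta^{-2}$, the identity
$$\frac1{\mu(z')-\mu(x)}=\frac{(1-\theta^2z')(1-\theta^2x)}{z'-x}$$
yields
$$1+M_{\mu(K)}(\mu(z'))=\big(1+(1-\theta^2)z'\big)\Big(\frac{1+M_K(z')}{z'}-\theta^2M_K(z')\Big).$$
The right side increases with $M_K(z')$. By (12), it equals 1 + M when z′ = z and $M_K(z')=M$. Letting $z'\downarrow z$ and using (9), we conclude that μ(K) is Λ²z-admissible whenever K is z-admissible.

Now define
$$K_0=\eta zI,\qquad K_l=(f\Lambda^2)^{-1}d_lU_l\,\mu(K_{l-1})\,U_l^\top d_l.$$
The matrix $K_0$ is z-admissible. By Lemma 4 and induction, every $K_l$ is defined w.h.p. and is z-admissible. These matrices do not depend on the perturbation. By (10), simultaneously for all perturbations,
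$$\tilde J\,\mathcal E(K_0)\subset(f\Lambda^2)^{L/2}\,\mathcal E(K_L).$$
Therefore $\eta z\|\tilde J\|^2\le(f\Lambda^2)^L(z+o(1))$. The induction can start at any layer and any input. Since fΛ² ≥ 1, the bound also covers partial products.

**Stiefel perturbations.** Write $\tilde W^l=\sigma U_lQ_l$ with $Q_l$ orthogonal. Its eigenvalues have arguments in [−ω, ω]. Hence, for every c > 0,
$$\|Q_l-cI\|\le\varrho:=|e^{i\omega}-c|.$$
So $Q_l=c(I+E_l)$ with $\|E_l\|\le\varrho/c$. The previous bound then applies with Λ replaced by the larger root of
$$(\Lambda-\varrho\sqrt\eta)(\Lambda-\varrho/\sqrt\eta)=c^2.\tag{13}$$

Take $\Lambda=\Lambda_{\rm St}$, for which $|e^{i\omega}+i\kappa\Lambda|=\Lambda\sqrt{1+\kappa^2}$. Let c > 0 be the point where the segment from $-i\kappa\Lambda$ to $e^{i\omega}$ crosses the real axis. Adding the lengths of its two pieces gives
$$\Lambda\sqrt{1+\kappa^2}-\varrho=\sqrt{c^2+\kappa^2\Lambda^2}.$$
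Squaring gives (13). The same equation gives $\varrho\le\Lambda(\sqrt{1+\kappa^2}-\kappa)=\Lambda\sqrt\eta$, so $\Lambda_{\rm St}$ is the larger root. ∎

### A.5 Proof of Theorem 1

**The Jacobian.** The upper bound is Lemma 2. For the lower bound, (3) gives
$$\sin\alpha=\frac{\sqrt\eta\,(k^2-1)}{\sqrt{(k^2+\eta)(1+k^2\eta)}},\qquad\sqrt{R/f}-\sqrt{f/R}=2\kappa\sin\alpha.$$
Put $P=\rho e^{i\alpha}$. The gain in Lemma 1(a) is then $\rho^2R=f\Lambda^2$, where Λ is the unique positive solution of
$$|P+i\kappa\Lambda|=\Lambda\sqrt{1+\kappa^2}.\tag{14}$$
The angle α(η) is continuous and tends to 0 as η → 0.

*Stiefel case.* If α(η) = ω for some η, take $P=e^{i\omega}$. The gain is $\Gamma_{\rm St}(\theta,\eta)\ge\Gamma_{\rm St}(\theta)$.

Otherwise α(η) < ω for all η, so every η is allowed in Lemma 1. As η → 1,
$$R\ge f\to a_+=\lim_{\eta\to1}\Gamma_{\rm St}(\theta,\eta)\ge\Gamma_{\rm St}(\theta).$$

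*Oblique and Euclidean cases.* Let
$$P_\eta=1+\theta\,\frac{1+i\kappa\Lambda_{\rm E}}{|1+i\kappa\Lambda_{\rm E}|}.$$
By (11), $|1+i\kappa\Lambda_{\rm E}|+\theta=\Lambda_{\rm E}\sqrt{1+\kappa^2}$. So $\Lambda_{\rm E}$ solves (14) for $P=P_\eta$. The argument of $P_\eta$ tends to arctan θ as η → 0, and to 0 as η → 1.

If $\alpha(\eta)=\arg P_\eta$ for some η, take $P=P_\eta$, which gives the gain $\Gamma_{\rm E}(\theta,\eta)$. Otherwise $\alpha(\eta)<\arg P_\eta$ for all η, so α → 0 as η → 1. We may then let ρ → 1 + θ. The limiting gain is at least
$$a_+(1+\theta)^2=\lim_{\eta\to1}\Gamma_{\rm E}(\theta,\eta)\ge\Gamma_{\rm E}(\theta).$$

If v > 0, then f(1/2) > 1. Since f is nondecreasing and $\Lambda_{\rm St}$ is decreasing in η,
$$\Gamma_{\rm St}(\theta)\ge\min\{f(1/2),\ \Lambda_{\rm St}^2|_{\eta=1/2}\}>1.$$

**The FIM.** Let $B_{il}=\partial x^L/\partial h^l$ at input i in the perturbed network. The single-input FIM has the same nonzero eigenvalues as
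$$\sum_{l=1}^L\big(1+|x_i^{l-1}|^2\big)\,\tilde W^gB_{il}B_{il}^\top\tilde W^{g\top}.\tag{15}$$
The matrix $\sigma B_{il}U_l$ is a partial product whose first layer is unperturbed. Lemma 2 therefore gives $\|B_{il}\|^2\le\Gamma_{\mathcal M}(\theta,\eta)^L/(\sigma^2\eta)$. Since $\|\tilde W^g\|\le2$, summing (15) and averaging over i proves the upper bound.

For the lower bound, keep only i = 1 and l = 1. Since $\|\tilde W^1\|\le2\sigma$,
$$\lambda_{\max}(\tilde{\bar G})\ge\frac{N\hat q}{4n\sigma^2}\,\|\tilde W^g\tilde J\|^2.$$
In A.2 the amplified vector w is ≈ parallel to $d_L\bar u_L$. It is therefore ≈ parallel to a unit vector p orthogonal to all $x_i^L$. Both readouts $W^g\pm\theta e_1p^\top$ are silent, and one of them satisfies $|\tilde W^gw|\ge\theta|\langle p,w\rangle|\approx\theta|w|$. ∎

### A.6 Proofs of the corollaries

We use the parameter $M=\eta/(1-\eta)$, for which $\kappa=1/(2\sqrt{M(1+M)})$. We also use
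$$1+\theta\le\Lambda_{\rm E}\le1+\theta/\sqrt\eta,\qquad\log\Lambda_{\rm St}=\operatorname{arsinh}(\kappa\sin\omega).$$

**An estimate for f.** We claim that
$$\log f\sim vM\tag{16}$$
if M → 0 with $a_+$ bounded, and also for tanh if q → 0 and Mq → 0.

Put $u=y/(1-y)$ and $\tilde r=1/(1-u(a-1))$. From (1) and $\mathbb Ea=1$,
$$f-1=u\,\frac{\mathbb E[(a-1)^2\tilde r]}{\mathbb E\tilde r},\qquad M=u\,\mathbb E[a\tilde r].$$
Jensen's inequality gives u ≤ M. In the first regime $\tilde r\to1$ uniformly, and (16) follows.

For tanh, $a-1\le\sigma^2-1=O(q)$ and $|a-1|\le Cq(1+Z^2)$, while $(a-1)/q\to2(1-Z^2)$. In the second regime, therefore, $\tilde r$ is bounded and tends to 1 pointwise. Dominated convergence gives $v\sim8q^2$ and (16).

**Corollary 1.** The function $\log f+2\log\Lambda_{\mathcal M}$ is a sum of two nonnegative terms, one nondecreasing and one nonincreasing in M.

In (a), on any window $M\asymp(\theta/v)^{2/3}$ these terms are asymptotic to vM and $\theta/\sqrt M$, in every geometry. The minimum of their sum is $3(v\theta^2/4)^{1/3}$. Outside a sufficiently large window, monotonicity makes one term alone exceed this value.

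For the Stiefel rate in (b), use the window $M\asymp\sqrt{\theta/v}$, on which M → ∞ and Mq → 0. The terms are asymptotic to vM and θ/M, and the same argument gives $2\sqrt{v\theta}$.

The Euclidean rate is at least 2 log(1 + θ). At $M=\sqrt{\theta/v}$ it is at most $(1+o(1))(\sqrt{v\theta}+2\theta)\sim2\theta$. ∎

**Corollary 2.** By passing to subsequences, we may assume that each of τ, qL and $\theta/\theta_*$ is either bounded or tends to infinity.

*Case τ → ∞.* Here we use only that $a_+$ is bounded. If $\theta=O(\theta_*)$, take η = 1/τ. Both log f and $\log\Lambda_{\rm E}$ are O(1/L), so Lemma 2 gives $s^2_{\rm E}=O(\tau)$.

If $\theta/\theta_*\to\infty$, fix B > 1 and take η = B/τ. The map $x\mapsto x/(1-yx)$ has derivative 1 + o(1) on $[0,a_+]$, so γ ∼ v and γη ∼ B/L. By (3),
$$\alpha\le2\gamma\eta^{3/2}=O(B^{3/2}\theta_*),\qquad R\ge1+\frac{2B-o(1)}L.$$
For large L we thus have α ≤ θ. Lemma 1(b) gives $s^2_{\rm St}\ge c\,\tau e^{2B}/B$, with c > 0 independent of B. Since B is arbitrary, $s^2_{\rm St}/\tau\to\infty$.

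*Case τ bounded, oblique and Euclidean.* Now q → 0. If θ = O(1/L), take M = 1 in Lemma 2 and use (16). If θL → ∞, Theorem 1 gives $s^2_{\rm Ob}\ge(1+\theta)^{2L}\to\infty$.

*Case τ bounded, Stiefel.* If qL is bounded, then $s^2_{\rm St}\le\sigma^{2L}=O(1)$ and $\theta_*$ is bounded below. Both sides of the equivalence then hold.

Suppose instead that qL → ∞. Then 1/(Lτ) → 0, and (16) applies for $M\asymp1/\tau$. If $\theta=O(1/(L\tau))$, take M = 1/τ. Then
$$\log f\sim1/L,\qquad2\log\Lambda_{\rm St}\le\theta\tau=O(1/L),\qquad1/\eta=1+\tau,$$
so $s^2_{\rm St}=O(1)$.

Conversely, let θ = B/(Lτ) for fixed B, and put $M_0=\sqrt B/\tau$. For $M\ge M_0$ we have $L\log f\ge(1-o(1))\sqrt B$. For $M\le M_0$ we have $\kappa\ge1/(2+2M_0)$, and so
$$2L\log\Lambda_{\rm St}\ge(1-o(1))\frac{B}{\tau+\sqrt B}.$$
Both bounds diverge with B. Theorem 1 and monotonicity in θ show that $s^2_{\rm St}\to\infty$ whenever $\theta/\theta_*\to\infty$. ∎
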